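\documentclass[a4paper,12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\large A DIRECT PROOF OF THE GENERAL MANIPULABILITY THEOREM FOR A MATCHING MODEL}\bigskip

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textsc{abstract:} Consider a finite many-to-many matching model with strict preferences that satisfy substitutability and the law of aggregate demand. Manasero and Oviedo (2022) proved that, under any stable rule, an agent who does not receive its optimal stable assignment can gain by misreporting, even in Blair's order. We prove this theorem from the definitions, with one blocking argument and one count. The proof does not use the rural hospitals theorem, the lattice of stable matchings, deferred acceptance or a fixed point theorem.

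\section{Introduction}

In a many-to-many matching model, firms rank sets of workers and workers rank sets of firms. A matching is \emph{stable} when nobody wishes to drop a partner and no firm and worker wish to form a new partnership. Under the \emph{substitutability} condition of Kelso and Crawford (1982), stable matchings exist and each side of the market has an optimal one (Roth, 1984). The marriage and college admissions problems of Gale and Shapley (1962) are special cases.

A rule that selects a stable matching must work with the preferences that agents report, so one asks who can gain by lying. In the marriage problem, the \textbf{Non-Manipulability Theorem} (Dubins and Freedman, 1981) says that the rule which is optimal for one side cannot be manipulated by that side. The \textbf{Impossibility Theorem} (Roth, 1982) says that no stable rule is immune to manipulation by both sides.

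The \textbf{General Manipulability Theorem} identifies agents who can manipulate: \emph{under a stable rule, every agent whose assignment differs from the one it has in the optimal stable matching of its side has a profitable misreport}. For college admissions the theorem is due to Sotomayor (1996, 2012). Manasero and Oviedo (2022) proved it for many-to-many markets with substitutable preferences that satisfy the \emph{law of aggregate demand} (LAD), and obtained a gain in the order of Blair (1988).

Their proof lets the agent declare acceptable only its partners in a better stable matching. It rests on three facts:
\begin{enumerate}
\item[(i)] the optimal stable matching is also optimal in Blair's order (Blair, 1988);
\item[(ii)] the better matching is still stable after the misreport;
\item[(iii)] an agent has equally many partners in all stable matchings (the \emph{rural hospitals theorem}, in the version of Alkan, 2002).
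\end{enumerate}
They prove (ii), and take (i) and (iii), which carry the difficulty, from the structure theory of stable matchings. Steps (ii) and (iii) remain the standard route to results of this kind; see P\'{a}pai (2026, Proposition 5) for school choice.

In this note, one short argument replaces all three facts. The agent asks for $T$, the set it would choose from all its stable partners together. By its definition, $T$ is at least as good in Blair's order as every stable assignment. To see that the agent receives all of $T$, we pool the outcome of the misreport with the stable matchings of the true market, let everyone on the agent's side choose from the pool, and count the chosen pairs.

The ingredients have well-known sources. The form of the misreport is that of Manasero and Oviedo (2022), and manipulation by shortening one's list already appears in Gale and Sotomayor (1985). Letting one side choose from a union of stable matchings is Conway's lattice operation (Knuth, 1976), studied under LAD by Alkan (2002) and Alkan and Gale (2003). Equation (\ref{key}) below is a form of the opposition of interests between the two sides (Roth, 1984; Blair, 1988). Adding up LAD inequalities over both sides is the usual way to finish a proof of (iii), as in Hatfield and Milgrom (2005). Our contribution is to apply these devices to matchings from \emph{two different profiles} at once. This gives the theorem directly, and we never have to show that the matching chosen from the pool is stable.

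Section 2 describes the model and Section 3 the matching game. Section 4 contains the proof. Section 5 shows by an example where the argument breaks without LAD, and Section 6 concludes.

\section{The Model}

Let $F$ (firms) and $W$ (workers) be disjoint finite sets. Every agent $a\in F\cup W$ has a strict linear order $\succ_a$ on the subsets of the opposite side, with weak version $\succeq_a$. A \emph{profile} is a list $\succ\,=(\succ_a)_{a\in F\cup W}$. The \emph{choice set} $Ch(A,\succ_a)$ is the $\succ_a$-best subset of $A$. We reserve $\succ$ for the true profile and abbreviate $Ch(A,\succ_a)$ to $Ch_a(A)$.

\begin{definition}
A \textbf{matching} $\mu$ assigns a set $\mu(f)\subseteq W$ to each firm and a set $\mu(w)\subseteq F$ to each worker, so that $w\in\mu(f)$ exactly when $f\in\mu(w)$.
\end{definition}

A matching $\mu$ is \emph{individually rational} at $\succ$ if $Ch(\mu(a),\succ_a)=\mu(a)$ for every agent $a$. A pair $(w,f)$ with $w\notin\mu(f)$ \emph{blocks} $\mu$ at $\succ$ if
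\[
w\in Ch(\mu(f)\cup\{w\},\succ_f)\quad\text{and}\quad f\in Ch(\mu(w)\cup\{f\},\succ_w).
\]
An individually rational matching with no blocking pair is \emph{stable}. We write $S(\succ)$ for the set of stable matchings at $\succ$, and likewise for other profiles.

\begin{definition}
The preference $\succ_a$ is \textbf{substitutable} if\footnote{The condition is often stated for $B$ obtained from $A$ by deleting one element. Deleting elements one at a time gives the form used here.}
\begin{equation}
x\in Ch_a(A)\ \text{ and }\ x\in B\subseteq A\quad\Longrightarrow\quad x\in Ch_a(B).\tag{S}
\end{equation}
\end{definition}

\begin{definition}
The preference $\succ_a$ satisfies the \textbf{law of aggregate demand} (LAD) if $B\subseteq A$ implies $|Ch_a(B)|\leq|Ch_a(A)|$.
\end{definition}

A profile has one of these properties when all its components do. If the best subset of $A$ lies in $B\subseteq A$, then it is also the best subset of $B$. Thus every preference satisfies
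\begin{equation}
Ch_a(A)\subseteq B\subseteq A\quad\Longrightarrow\quad Ch_a(B)=Ch_a(A).\tag{C}
\end{equation}

\emph{Blair's order} is defined by $A\succ_a^B A'$ if $A\neq A'$ and $Ch_a(A\cup A')=A$.

\begin{definition}
Let $X$ be $F$ or $W$. A matching $\mu_X\in S(\succ)$ is the \textbf{$X$-optimal stable matching} if $\mu_X(a)\succeq_a\mu(a)$ for all $a\in X$ and all $\mu\in S(\succ)$.
\end{definition}

\section{Matching Game: Preliminaries}

Let $\mathcal{D}$ be the set of admissible profiles. It may consist of all substitutable profiles, or of all substitutable and LAD profiles; the proof is the same in both cases. A \emph{stable matching rule} $h$ selects a matching $h(\succ')\in S(\succ')$ for each $\succ'\,\in\mathcal{D}$. Together with the true profile, it defines a \emph{matching game} $(F\cup W,\mathcal{D},h,\succ)$, in which agents report preferences and judge the outcome by $\succ$. We write $(\succ_{-a},\succ'_a)$ for the profile in which $a$ reports $\succ'_a$ and everyone else is truthful.

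Only one kind of report is needed. Given a set $T$ of agents on the side opposite to $a$, say that $\succ'_a$ \emph{asks for $T$} if
\[
Ch(A,\succ'_a)=A\cap T\quad\text{for every }A.
\]
Such a report exists: rank the subsets of $T$ first, larger sets above smaller ones, and all remaining sets below $\emptyset$. The map $A\mapsto A\cap T$ clearly satisfies (S) and LAD, so the report is admissible.

\section{Manipulability Property}

The following notions are those of Manasero and Oviedo (2022).

\begin{definition}
In a matching game $(F\cup W,\mathcal{D},h,\succ)$, let $a$ be an agent on side $X$. Agent $a$ has the \textbf{manipulability property} if, whenever $h(\succ)(a)\neq\mu_X(a)$, some admissible report $\succ'_a$ gives
\[
h(\succ_{-a},\succ'_a)(a)\succ_a h(\succ)(a).
\]
It has the \textbf{manipulability property with Blair order} if the same holds with $\succ_a^B$ in place of $\succ_a$.
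\end{definition}

For each agent $a$, let $T_a$ be its choice from all its stable partners:
\[
T_a=Ch_a\Big(\bigcup_{\mu\in S(\succ)}\mu(a)\Big).
\]

\begin{proposition}\label{secure}
Let $\succ$ be a substitutable and LAD profile, let $\succ'_a$ ask for $T_a$, and put $\succ'\,=(\succ_{-a},\succ'_a)$. Then $\nu(a)=T_a$ for every $\nu\in S(\succ')$.
\end{proposition}

\noindent\textbf{Proof.} By symmetry, let $a$ be a firm $f$. Individual rationality of $\nu$ at $\succ'$ gives $\nu(f)\subseteq T_f$, so it suffices to show that $|T_f|\leq|\nu(f)|$.

Put $M=S(\succ)\cup\{\nu\}$. Define a matching $\lambda$ by letting each firm $g$ choose, with its true preference, from all its partners in $M$:
\[
\lambda(g)=Ch_g\Big(\bigcup_{\mu\in M}\mu(g)\Big),\qquad\lambda(w)=\{g\in F:w\in\lambda(g)\}.
\]
Since $\nu(f)\subseteq T_f$, the matching $\nu$ adds nothing to the union for $f$. Hence $\lambda(f)=T_f$.

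\medskip\noindent\emph{The blocking argument.} We claim that
\begin{equation}\label{key}
Ch_w\big(\mu(w)\cup\lambda(w)\big)=\mu(w)\qquad\text{for all }w\in W\text{ and }\mu\in M.
\end{equation}
Suppose that the left side contains a firm $g\notin\mu(w)$. Then $w\in\lambda(g)$, and (S), applied to $g$ and to $w$, shows that $(w,g)$ blocks $\mu$ at $\succ$. The pair also blocks $\mu$ at $\succ'$: only the preference of $f$ has changed, and if $g=f$ then $w\in T_f$, so $\succ'_f$ chooses $w$ whenever $w$ is available. This is impossible, because $\mu$ is stable at one of the two profiles. So the left side of (\ref{key}) is contained in $\mu(w)$, and by (C) it equals $Ch_w(\mu(w))=\mu(w)$.

\medskip\noindent\emph{The count.} Each $g\in\lambda(w)$ lies in $\mu(w)$ for some $\mu\in M$, so (\ref{key}) and (S) give $g\in Ch_w(\lambda(w))$. Thus $Ch_w(\lambda(w))=\lambda(w)$. By LAD and (\ref{key}), every worker $w$ satisfies
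\begin{equation}\label{workers}
|\lambda(w)|=|Ch_w(\lambda(w))|\leq|Ch_w(\nu(w)\cup\lambda(w))|=|\nu(w)|.
\end{equation}
By individual rationality of $\nu$ and LAD, every firm $g\neq f$ satisfies
\begin{equation}\label{firms}
|\nu(g)|=|Ch_g(\nu(g))|\leq|\lambda(g)|.
\end{equation}
Counting the pairs of $\lambda$ and of $\nu$ from both sides, we conclude that
\[
|T_f|=\sum_{w\in W}|\lambda(w)|-\sum_{g\neq f}|\lambda(g)|\leq\sum_{w\in W}|\nu(w)|-\sum_{g\neq f}|\nu(g)|=|\nu(f)|.\qquad\blacksquare
\]

\medskip
The main result now follows from the definition of $T_a$.

\begin{theorem}[General Manipulability Theorem]\label{main}
In a matching game $(F\cup W,\mathcal{D},h,\succ)$ whose true profile is substitutable and LAD, every agent has the manipulability property with Blair order, and also the manipulability property.
\end{theorem}

\noindent\textbf{Proof.} Let $a$ be on side $X$, with $h(\succ)(a)\neq\mu_X(a)$. By Proposition \ref{secure}, if $a$ asks for $T_a$ then $h$ assigns it $T_a$. Both $\mu_X(a)$ and $h(\succ)(a)$ are subsets of the union from which $T_a$ is chosen. Therefore
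\[
T_a\succeq_a\mu_X(a)\succ_a h(\succ)(a),
\]
and (C) gives $Ch_a(T_a\cup h(\succ)(a))=T_a$. Hence $T_a\succ_a^B h(\succ)(a)$ as well.\hfill$\blacksquare$

\medskip
Manasero and Oviedo (2022) note that the General Impossibility Theorem of Sotomayor (2012) extends to this model as a consequence. It too can be obtained without any structure theory.

\begin{corollary}[General Impossibility Theorem]
If the true profile of a matching game is substitutable and LAD and has at least two stable matchings, then some agent gains by misreporting while the others are truthful.
\end{corollary}

\noindent\textbf{Proof.} Put $\sigma=h(\succ)$ and suppose that nobody gains. Each $a$ can obtain $T_a\succeq_a\sigma(a)$, so $\sigma(a)=T_a$ for all $a$. Let $\mu\in S(\succ)$. By (S), a pair matched in $\sigma$ but not in $\mu$ would block $\mu$. Hence $T_a\subseteq\mu(a)$ for all $a$, and (C) gives $T_a=Ch_a(\mu(a))=\mu(a)$. So $\sigma$ is the only stable matching, a contradiction.\hfill$\blacksquare$

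\begin{remark}
The agent need not reorder the sets that it keeps acceptable. By (S), $Ch_a(B)=B$ for every $B\subseteq T_a$. So the report that ranks the subsets of $T_a$ as $\succ_a$ does, and makes every other set unacceptable, also asks for $T_a$. This is the restricted preference $\succ_a\!|_{T_a}$ of Manasero and Oviedo (2022).
\end{remark}

\section{General Manipulability Theorem without LAD}

Manasero and Oviedo (2022) showed that the theorem is false under substitutability alone. The example below, which plays no part in the proof, locates the failure in the count. Only one agent violates LAD, and its preference is, up to labels, the one in their Remark 2.

\medskip\noindent\textbf{Example}\qquad Take three firms and three workers. Each list shows the sets preferred to $\emptyset$, best first, and $w_1w_2$ stands for $\{w_1,w_2\}$:
\[
\begin{array}{lcl}
\succ_{f_1}:w_3,\ w_1w_2,\ w_1,\ w_2 &\qquad& \succ_{w_1}:f_1,\ f_2\\
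\succ_{f_2}:w_1,\ w_3 && \succ_{w_2}:f_1,\ f_3\\
\succ_{f_3}:w_2,\ w_3 && \succ_{w_3}:f_2,\ f_3,\ f_1.
\end{array}
\]
All six preferences are substitutable, and all but $\succ_{f_1}$ satisfy LAD. Consider the matchings
\[
\begin{array}{rccc}
& f_1 & f_2 & f_3\\
\mu_F: & w_3 & w_1 & w_2\\
\mu_W: & w_1w_2 & w_3 & \emptyset\\
\nu: & w_1w_2 & \emptyset & w_3.
\end{array}
\]
The first two are individually rational and give, respectively, every firm and every worker its first choice. So they are the two optimal stable matchings.

Let $h$ select the worker-optimal stable matching, and let $f_2$ make any substitutable report. If the report prefers $\{w_3\}$ to $\emptyset$, then $\mu_W$ is still individually rational, and $h$ selects it. Otherwise, by (S), the report never chooses $w_3$. Then $\nu$ is stable and no individually rational matching is better for any worker, so $h$ selects $\nu$. Thus $f_2$ cannot gain, although $h(\succ)(f_2)\neq\mu_F(f_2)$.

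When $f_2$ asks for $T_{f_2}=\{w_1\}$, the construction in Proposition \ref{secure} gives $\lambda=\mu_F$. Statements (\ref{key}) and (\ref{workers}) hold, but (\ref{firms}) fails at $f_1$, since $|\nu(f_1)|=2$ and $|\lambda(f_1)|=1$.\hfill$\square$

\section{Concluding remarks}

For substitutable and LAD preferences, the General Manipulability Theorem follows from properties (S) and (C), the definition of stability, and one LAD inequality for each truthful agent. The misreport does not depend on the stable rule in use. The optimal stable matching appears only because the statement mentions it: all the proof needs is that the agent prefers some stable matching to the one selected by the rule.

\section*{References}

\begin{enumerate}
\item Alkan, A. (2002). ``A Class of Multipartner Matching Markets with a Strong Lattice Structure,'' \textit{Economic Theory}, \textbf{19}: 737-746.

\item Alkan, A. and Gale, D. (2003). ``Stable Schedule Matching under Revealed Preference,'' \textit{Journal of Economic Theory}, \textbf{112}: 289-306.

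\item Blair, C. (1988). ``The Lattice Structure of the Set of Stable Matchings with Multiple Partners,'' \textit{Mathematics of Operations Research}, \textbf{13}: 619-628.

\item Dubins, L. and Freedman, D. (1981). ``Machiavelli and the Gale-Shapley Algorithm,'' \textit{American Mathematical Monthly}, \textbf{88}: 485-494.

\item Gale, D. and Shapley, L. (1962). ``College Admissions and the Stability of Marriage,'' \textit{American Mathematical Monthly}, \textbf{69}: 9-15.

\item Gale, D. and Sotomayor, M. (1985). ``Ms. Machiavelli and the Stable Matching Problem,'' \textit{American Mathematical Monthly}, \textbf{92}: 261-268.

\item Hatfield, J. W. and Milgrom, P. (2005). ``Matching with Contracts,'' \textit{American Economic Review}, \textbf{95}: 913-935.

\item Kelso, A. and Crawford, V. (1982). ``Job Matching, Coalition Formation, and Gross Substitutes,'' \textit{Econometrica}, \textbf{50}: 1483-1504.

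\item Knuth, D. (1976). \textit{Mariages Stables}. Les Presses de l'Universit\'{e} de Montr\'{e}al, Montr\'{e}al.

\item Manasero, P. B. and Oviedo, J. (2022). ``General Manipulability Theorem for a Matching Model,'' arXiv:2210.06549.

\item P\'{a}pai, S. (2026). ``Singleton-Attainability and Transparent Access in Matching,'' arXiv:2609.27293.

\item Roth, A. (1982). ``The Economics of Matching: Stability and Incentives,'' \textit{Mathematics of Operations Research}, \textbf{7}: 617-628.

\item Roth, A. (1984). ``Stability and Polarization of Interests in Job Matching,'' \textit{Econometrica}, \textbf{52}: 47-57.

\item Sotomayor, M. (1996). ``Admission Mechanisms of Students to Colleges. A Game-Theoretic Modeling and Analysis,'' \textit{Brazilian Review of Econometrics}, \textbf{16}: 25-63.

\item Sotomayor, M. (2012). ``A Further Note on the College Admission Game,'' \textit{International Journal of Game Theory}, \textbf{41}: 179-193.
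\end{enumerate}

\end{document}
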